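\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\p}{\mathbf P}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\C}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\TT}{\mathbb T}
\newcommand{\sym}{\mathbb S}
\newcommand{\psd}{\mathbb S_+}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cond}{Condition}
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Every positive semidefinite design is self-regularizing:\\ sharp bounds for constrained least squares in trace regression}
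\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Slawski, Li and Hein showed that least squares over the cone of symmetric positive semidefinite (\textsf{spd}) $m\times m$ matrices can perform like nuclear norm regularization if the design satisfies a quantitative separation condition. We show that for \textsf{spd} measurement matrices, their slow rate for prediction requires neither such a condition nor a logarithmic factor. The reason is that the cone of fitted values always has statistical dimension at most $4m$, although it can span a space of dimension $m(m+1)/2$. The constant $4$ is sharp, and the resulting risk bound is minimax over such designs. With a larger constant, it holds for independent errors with four moments, and it fails with fewer. We also sharpen their bound on the estimation error and settle their question about the correlation constant in it. For rank-one measurements built from heavy-tailed vectors, we obtain the Frobenius error $\sigma\sqrt{mr/n}$ at rank $r$ from $n\gtrsim mr$ observations, with four moments of the design and of the errors.
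\end{abstract}

\section{Introduction}

Suppose that an unknown symmetric positive semidefinite (\textsf{spd}) matrix $\Sigma^*\in\psd^m$ is observed through
\begin{equation}\label{eq:model}
y_i=\tr(X_i\Sigma^*)+\eps_i,\quad i=1,\ldots,n,\qquad\text{in short}\quad y=\X(\Sigma^*)+\eps,
\end{equation}
with known symmetric matrices $X_i$. In phase retrieval, in covariance sketching and in quantum tomography with positive operator valued measures, the $X_i$ are themselves \textsf{spd}, often of rank one. The simplest estimator that respects the constraint on $\Sigma^*$ is
\begin{equation}\label{eq:ls}
\wh\Sigma\in\argmin_{\Sigma\in\psd^m}\ \frac1{2n}\norm{y-\X(\Sigma)}_2^2 .
\end{equation}
It has no tuning parameter. Slawski, Li and Hein \cite{SLH} proved that it can nevertheless be accurate for $n\ll m^2$. Their Theorem~1 bounds the prediction error by a multiple of
\begin{equation}\label{eq:old1}
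R_*\lambda_0\tr(\Sigma^*)+(\lambda_0R_*/\tau_*)^2,\qquad \lambda_0=\Big\lVert\frac1n\sum_{i=1}^n\eps_iX_i\Big\rVert_\infty ,
\end{equation}
where $R_*$ and $\tau_*$ come from a separation condition on the design. For $N(0,\sigma^2)$ errors they bound $\lambda_0$ by a multiple of $\sigma V_n\sqrt{\log(2m)/n}$, where $V_n^2=\norm{n^{-1}\sum_iX_i^2}_\infty$. Their Theorem~2 bounds the estimation error for low-rank $\Sigma^*$ in terms of $\lambda_0$ and three further constants.

We show that, for prediction, positivity of the $X_i$ is all that is needed. For arbitrary $X_1,\ldots,X_n\succeq0$, arbitrary $\Sigma^*\succeq0$ and $N(0,\sigma^2)$ errors,
\begin{equation}\label{eq:headline}
\E\,\frac1n\norm{\X(\wh\Sigma)-\X(\Sigma^*)}_2^2\ \le\ 2\sigma\sqrt{\frac mn}\;\frac{\norm{\X(\Sigma^*)}_2}{\sqrt n}+\frac{4\sigma^2m}{n}.
\end{equation}
The proof does not pass through $\lambda_0$. This removes the logarithm, and it allows us to treat heavy tails, for which $\lambda_0$ can be too large by a power of $m$.

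\medskip
\textbf{Related work.} The analysis in \cite{SLH} extends results on non-negative least squares \cite{Mei,SH}. Later work on \eqref{eq:ls} has concentrated on random designs $X_i=z_iz_i^\T$, or their complex analogues, and targets of rank $r$. For Gaussian $z_i$ and $n\gtrsim mr$, Kabanava, Kueng, Rauhut and Terstiege \cite{KKRT} bound the Frobenius error by $O(\norm{\eps}_2/\sqrt n)$. Huang and Li \cite{HL} extend this to independent entries with $4+\delta$ moments. These bounds allow adversarial errors, but for random errors they do not tend to zero with $n$. For Gaussian $z_i$, McRae \cite{McR} obtains the bound $O(\sqrt r\lambda_0)$ in a study of a factored form of \eqref{eq:ls}. Huang, Li and Needell \cite{HLN} obtain optimal rates for sub-Gaussian $z_i$ and heavy-tailed errors by switching to a Huber loss, whose threshold must be chosen. We know of no earlier bound of the form \eqref{eq:headline} that covers all \textsf{spd} designs.

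The reduction of least squares risk to the statistical dimension of a cone is standard \cite{ALMT,Bel,OH}. Our contribution is the bound on that dimension. Its proofs are related to the barrier method of Batson, Spielman and Srivastava \cite{BSS}. The closest precedent is the work of Reis and Rothvoss \cite{RR}, who steer a Gaussian walk with a barrier to bound its distance to an operator norm body by a small multiple of $\sqrt n$. We need a distance of order $\sqrt m$ to a cone, whatever $n$ is. Gaussian measures reweighted by determinants also occur in recent proofs of the matrix Spencer conjecture \cite{AS,BK}.

\medskip
\textbf{Outline and contributions of the paper.} Section~\ref{sec:neg} gives four examples that limit what can be proved for \textsf{spd} designs. Section~\ref{sec:slow} contains the main result, Theorem~\ref{th:slow}, which attains these limits. Section~\ref{sec:est} treats low-rank targets. There, Theorem~\ref{th:fast} sharpens Theorem~2 of \cite{SLH}, and Theorem~\ref{th:random} covers heavy-tailed rank-one designs. Proofs are given in the appendices.

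\medskip
\textbf{Notation.} We mostly follow \cite{SLH}. On the space $\sym^m$ of symmetric matrices, $\norm\cdot_1$, $\norm\cdot_F$ and $\norm\cdot_\infty$ are the nuclear, Frobenius and spectral norms. We put $\mathcal S_1^+=\{\Lambda\in\psd^m:\tr\Lambda=1\}$ and $\X^*(v)=\sum_iv_iX_i$. A $\mathrm{GOE}(m)$ matrix is a standard Gaussian element of $(\sym^m,\norm\cdot_F)$. For $v\in\R^n$ let $|v|_n=\norm v_2/\sqrt n$. We write $\wh\Delta=\wh\Sigma-\Sigma^*$, so that the prediction error is $|\X(\wh\Delta)|_n^2$. The cone of fitted values is $\C_\X=\X(\psd^m)$. The projection $\Pi_{\mathcal K}$ on a closed convex cone $\mathcal K$ satisfies
\begin{equation}\label{eq:proj}
\norm{\Pi_{\mathcal K}v}_2=\sup_{u\in\mathcal K,\ \norm u_2\le1}\scp uv,\qquad \scp{v-\Pi_{\mathcal K}v}{u}\le0\quad\text{for }u\in\mathcal K .
\end{equation}
The statistical dimension of $\mathcal K$ is $\E\norm{\Pi_{\mathcal K}g}_2^2$ for $g\sim N(0,I)$.

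\section{Analysis}

\textbf{Preliminaries.} The design is fixed unless we say otherwise. We use two models for the errors, each with its own constant $c_0$.
\begin{itemize}
\item[(G)] The $\eps_i$ are i.i.d.\ $N(0,\sigma^2)$. In this case $c_0=2$.
\item[(M)] The $\eps_i$ are independent, with $\E\eps_i=0$ and $\E\eps_i^4\le\sigma^4$. In this case $c_0=23$.
\end{itemize}
All bounds refer to an arbitrary minimizer in \eqref{eq:ls}. For \textsf{spd} designs a minimizer exists by Theorem~\ref{th:slow}. For other designs we assume that one exists.

\subsection{Negative results}\label{sec:neg}

All designs in this subsection have the form $X_i=x_ix_i^\T$.

\medskip
\textbf{Example 1: fitting pure noise.} The second term of \eqref{eq:headline} cannot be reduced, even by a constant factor.

\begin{prop}\label{pr:four}
Assume (G) and $\Sigma^*=0$. For each $m$ there is a design such that $\E\norm{\X(\wh\Sigma)}_2^2\ge(4-o(1))\sigma^2m$ as $m\to\infty$.
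\end{prop}

\textbf{Example 2: block designs.} No estimator improves on the order of the first term, until it reaches the risk of ordinary least squares.

\begin{prop}\label{pr:minimax}
Assume (G). There is an absolute constant $c>0$ such that for all $m,n\geq 1$ and $R\ge\sigma\sqrt{m/n}$, some design satisfies
\begin{equation}\label{eq:minimax}
\inf_{\wt\Sigma}\ \sup_{\Sigma^*\succeq0,\ |\X(\Sigma^*)|_n\le R}\E|\X(\wt\Sigma-\Sigma^*)|_n^2\ \ge\ c\min\Big\{\sigma R\sqrt{\frac mn},\ \frac{\sigma^2m^2}n,\ \sigma^2\Big\}.
\end{equation}
The infimum is over all estimators.
\end{prop}

\textbf{Example 3: fewer than four moments.} With heavier tails than (M) permits, the fitted noise can exceed the order $\sigma^2m$.

\begin{prop}\label{pr:moments}
Let $2\le p<4$, $n=m^2$ and $\Sigma^*=0$. There are a design and symmetric i.i.d.\ errors with $\E|\eps_i|^p=\sigma^p$ such that $\E\norm{\X(\wh\Sigma)}_2^2\ge\sigma^2m^{4/p}/(8e)$.
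\end{prop}

\textbf{Example 4: low rank alone does not give a fast rate.} Use the vectors $x_{jk}=e_1+e_j+e_k$, $2\le j<k\le m$, and let $\Sigma^*=te_1e_1^\T$. Then $y_{jk}=t+\eps_{jk}$. These data are interpolated by the matrix with zero first row and column, remaining diagonal entries $t/2$, and remaining off-diagonal entries $\eps_{jk}/2$. That matrix is \textsf{spd} for large $t$. Under (G), the expected prediction error therefore tends to $\sigma^2$ as $t\to\infty$, although $n\asymp m^2$ and $\Sigma^*$ has rank one.

\subsection{Slow rate bound on the prediction error}\label{sec:slow}

\textbf{A measure of positivity of $\X$.} In Section~\ref{sec:est} we will apply the main result to a design that is not \textsf{spd}. We therefore formulate it for all symmetric designs. Let $\rho(\X)$ be the smallest $\rho\ge1$ such that
\begin{equation}\label{eq:rho}
\sum_{i=1}^n\norm{\Lambda^{1/2}X_i\Lambda^{1/2}}_F^2\le\rho\,\norm{\X(\Lambda)}_2^2\qquad\text{for all }\Lambda\in\psd^m,
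\end{equation}
and put $\rho(\X)=\infty$ if there is none.

\begin{prop}\label{pr:rho}
If all $X_i$ are \textsf{spd}, then $\rho(\X)=1$. For any symmetric design with $\tau_0:=\min_{\Lambda\in\mathcal S_1^+}|\X(\Lambda)|_n>0$, we have $\rho(\X)\le\max\{1,V_n^2/\tau_0^2\}$.
\end{prop}

\textbf{Main result of this subsection.}

\begin{theo}\label{th:slow}
Assume (G) or (M), and let $\rho=\rho(\X)<\infty$. In particular, $\X$ may be any \textsf{spd} design, with $\rho=1$. Then $\C_\X$ is closed and
\begin{equation}\label{eq:statdim}
\E\norm{\Pi_{\C_\X}\eps}_2^2\le c_0^2\,\rho\,\sigma^2m .
\end{equation}
With $\lambda_*=c_0\sigma\sqrt{\rho m/n}$, we have for every $\Sigma^*\in\psd^m$
\begin{equation}\label{eq:slow}
\E|\X(\wh\Delta)|_n^2\le\lambda_*|\X(\Sigma^*)|_n+\lambda_*^2 .
\end{equation}
Under (G), for $t\ge0$ and $\bar\lambda=\lambda_*+2\sigma t/\sqrt n$, we also have $|\X(\wh\Delta)|_n^2\le\bar\lambda|\X(\Sigma^*)|_n+\bar\lambda^2$ with probability at least $1-2e^{-t^2/2}$.
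\end{theo}

\noindent\emph{Remarks.}
\begin{enumerate}
\item By \eqref{eq:statdim} and Proposition~\ref{pr:four}, the supremum of the statistical dimension of $\C_\X$ over \textsf{spd} designs is $(4-o(1))m$. Also, the prediction error of $\wh\Sigma$ never exceeds that of ordinary least squares. Hence, under (G), the risk of $\wh\Sigma$ on any \textsf{spd} design is at most six times the minimum in \eqref{eq:minimax}. So $\wh\Sigma$ attains the minimax rate of the least favourable \textsf{spd} design, without knowledge of $\sigma$ or $R$.

\item Let $X_i=z_iz_i^\T$ with i.i.d.\ $z_i$, and put $\Gamma=\E zz^\T$. Suppose that $\E(w^\T z)^4\le L(w^\T\Gamma w)^2$ for all $w$. Minkowski's inequality gives $\E(z^\T\Sigma^*z)^2\le L(\tr\Gamma\Sigma^*)^2$. Averaged over the design, the risk is thus at most $\sqrt L\,\lambda_*\tr(\Gamma\Sigma^*)+\lambda_*^2$, for every $n$ and every $\Gamma$. The corresponding result in \cite[Corollary~1]{SLH} requires concentration of the sample covariance and deteriorates with the condition number of $\Gamma$.

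\item Like the fitted values, \eqref{eq:slow} is invariant under $X_i\mapsto BX_iB^\T$, $\Sigma^*\mapsto B^{-\T}\Sigma^*B^{-1}$. The bound \eqref{eq:old1} is not. On particular designs, for instance well-conditioned ones whose matrices have high rank, \eqref{eq:old1} can be the smaller of the two.
\end{enumerate}

The idea of the proof is as follows. By duality, it suffices to move $-\eps$ into the cone $\{v:\X^*(v)\succ0\}$ at a Euclidean cost of order $\sigma\sqrt{\rho m}$. For the barrier $F(v)=\log\det\X^*(v)$, inequality \eqref{eq:rho} reads $-\sum_i\partial_i^2F\le\rho\norm{\nabla F}_2^2$. So whatever noise subtracts from $F$ can be restored by a drift along $\nabla F$. The total drift is controlled by the degree $m$ of the determinant.

\subsection{Bound on the estimation error}\label{sec:est}

\textbf{Preliminaries.} Let $[U\ U_\perp]$ be an orthogonal matrix in which $U$ has $r$ columns, $1\le r<m$. Put
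\[
\TT=\{UB+B^\T U^\T:B\in\R^{r\times m}\},\qquad\TT^\perp=\{U_\perp AU_\perp^\T:A\in\sym^{m-r}\}.
\]
We have $\Sigma^*\in\TT$ if the range of $\Sigma^*$ lies in that of $U$. Let $P$ be the orthogonal projection on $\cT=\X(\TT)$, a space of dimension at most $mr$.

\medskip
\textbf{Conditions on $\X$.} The separability constant, the restricted eigenvalue and the correlation constant of \cite{SLH} are given by
\begin{gather*}
\tau=\min_{\Lambda\in\TT^\perp\cap\mathcal S_1^+}|(I-P)\X(\Lambda)|_n,\qquad
\phi=\min_{\Theta\in\TT,\ \norm\Theta_1=1}|\X(\Theta)|_n,\\
\mu=\max\big\{n^{-1}\scp{\X(\Theta)}{\X(\Lambda)}:\ \Theta\in\TT,\ \norm\Theta_1\le1,\ \Lambda\in\TT^\perp\cap\mathcal S_1^+\big\}.
\end{gather*}
For $\tau,\phi>0$ we abbreviate
\[
A_0^2=\frac1{\phi^2}+\frac1{\tau^2},\qquad A_\mu^2=\frac1{\phi^2}+\frac1{\tau^2}\Big(1+\frac\mu{\phi^2}\Big)^2 .
\]
The bound on $\norm{\wh\Delta}_1$ in Theorem~2 of \cite{SLH} is at least $4\lambda_0A_\mu^2$. Its authors leave open whether $\mu$ has to appear.

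We also use the \emph{residual design}
\[
\Z:\sym^{m-r}\to\R^n,\qquad \Z(A)=(I-P)\X(U_\perp AU_\perp^\T),
\]
and put $\rho(\TT)=\rho(\Z)$. For \textsf{spd} designs, a single angle controls this quantity.

\begin{prop}\label{pr:angle}
Let $s>0$, and suppose that $\dist(\X(\Lambda),\cT)\ge s\norm{\X(\Lambda)}_2$ for all $\Lambda\in\TT^\perp\cap\psd^m$. Then $\rho(\TT)\le\max\{1,\rho(\X)/s^2\}$.
\end{prop}

\begin{theo}\label{th:fast}
Let $\X$ be any symmetric design.
\begin{enumerate}
\item[(a)] Assume (G) or (M), let $\rho(\TT)<\infty$, and put $\lambda_\TT=c_0\sigma\sqrt{\rho(\TT)m/n}$. For every $\Sigma^*\in\psd^m$,
\[
\E|\X(\wh\Delta)|_n^2\le\frac{\sigma^2mr}n+\lambda_\TT^2+2\lambda_\TT\,|(I-P)\X(\Sigma^*)|_n .
\]
The last term vanishes if $\Sigma^*\in\TT$.
\item[(b)] If $\Sigma^*\in\TT$ and $\tau,\phi>0$, then $\norm{\wh\Delta}_1\le A_\mu|\X(\wh\Delta)|_n$.
\item[(c)] In the setting of (b), assume (G). For every $\lambda>0$, with probability at least $1-2\p(\lambda_0>\lambda)$,
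\[
|\X(\wh\Delta)|_n\le\lambda A_0\qquad\text{and}\qquad\norm{\wh\Delta}_1\le\lambda A_0A_\mu .
\]
\end{enumerate}
\end{theo}

For \textsf{spd} designs and $\Sigma^*\in\TT$, part (a) gives the fast rate $\sigma^2m(r+c_0^2/s^2)/n$ whenever Proposition~\ref{pr:angle} applies with $s\le1$. By Example~4, some condition of this kind is necessary.

Given a high-probability bound $\lambda$ on $\lambda_0$, part (c) replaces $4\lambda A_\mu^2$ by $\lambda A_0A_\mu$, at the price of doubling the failure probability. The new bound is smaller on every design, and it grows linearly in $\mu$ where the old one grows quadratically. Part (c) also shows that $\mu$ is not needed for prediction. For estimation, the linear growth cannot be avoided.

\begin{prop}\label{pr:mu}
Assume (G), let $m$ be sufficiently large and let $1\le\mu_0\le\sqrt m$. There are a design and a rank-one $\Sigma^*$ with $\phi^2=1/2$, $1\le\tau^2\le2$ and $\mu=\mu_0$, such that with probability at least $0.9$,
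\[
\lambda_0\le6\sigma\sqrt{m/n}\qquad\text{and}\qquad\norm{\wh\Delta}_1\ge\tfrac15\,\mu\,\sigma\sqrt{m/n}.
\]
\end{prop}

\textbf{Random rank-one designs.} The simulations in \cite{SLH} use Gaussian vectors $z_i$ and compare $\norm{\wh\Delta}_1$ with the ideal error $\sigma r\sqrt{m/n}$. The authors expect their separability constant to behave similarly under finite fourth moments. We prove the ideal rate under four moments and a small-ball condition.

\begin{cond}\label{cond:z}
The random vector $z\in\R^m$ satisfies $\E zz^\T=I$. There are $L,a,b>0$ such that for all unit vectors $w$ and all $M\in\sym^m$,
\[
\E(w^\T z)^4\le L,\qquad\p\big(|z^\T Mz|\ge a(|\tr M|+\norm M_F)\big)\ge b .
\]
\end{cond}

\begin{theo}\label{th:random}
Let $X_i=z_iz_i^\T$, where the $z_i$ are i.i.d.\ and satisfy Condition~\ref{cond:z}. Assume (M) conditionally on the design. Fix $\Sigma^*\succeq0$ of rank at most $r$. There are $C,c>0$, depending only on $L,a,b$, with the following property. If $n\ge Cmr$, there is an event $\mathcal E$, determined by the design, such that $\p(\mathcal E)\ge1-2e^{-cn}$ and
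\[
\E\Big[\mathbf 1_{\mathcal E}\Big(|\X(\wh\Delta)|_n^2+\norm{\wh\Delta}_F^2+\frac1r\norm{\wh\Delta}_1^2\Big)\Big]\le C\,\frac{\sigma^2mr}n .
\]
Condition~\ref{cond:z} holds if $z$ has i.i.d.\ entries with mean zero, variance one and fourth moment in $(1,\infty)$. Its constants then depend only on the law of an entry.
\end{theo}

\noindent\emph{Remarks.}
\begin{enumerate}
\item Fourth moment one has to be excluded: the entries are then signs, and $e_1e_1^\T$ cannot be distinguished from $e_2e_2^\T$.
\item For random errors, the Frobenius bounds of \cite{KKRT,HL} are of order $\sigma$. Theorem~\ref{th:random} gains the factor $\sqrt{mr/n}$. Unlike those bounds, it is not uniform in $\Sigma^*$.
\item The theorem does not follow from a bound of the form $\sqrt r\lambda_0$, even for Gaussian $z_i$. For symmetric errors, L\'evy's inequality shows that $\lambda_0$ is at least $\max_i|\eps_i|\norm{z_i}_2^2/n$ with probability at least $1/2$. Under (M) this maximum can be of order $\sigma mn^{-3/4}$, which exceeds $\sigma\sqrt{m/n}$ by the factor $(m^2/n)^{1/4}$.
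\end{enumerate}

\section{Conclusion}

For \textsf{spd} measurements, the \textsf{spd} constraint always limits least squares to fitting $O(m)$ dimensions of pure noise. We have determined the asymptotically best constant in this statement for Gaussian errors, and the number of moments it requires in general. Further conditions on the design enter only for fast rates and for estimation of $\Sigma^*$ itself. We have not determined whether the constant $2$ in the first term of \eqref{eq:headline} is optimal.

\appendix

\section{Proof of Proposition \ref{pr:four}}

For $z\sim N(0,I)$ we have $\E(z^\T Mz)^2=(\tr M)^2+2\norm M_F^2$. Up to a constant factor, this quadratic form in $M$ is an average over the compact family of forms $(u^\T Mu)^2$, $\norm u_2=1$. By Carath\'eodory's theorem it is a finite non-negative combination of them. Absorbing the weights into the vectors gives a design with
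\[
\norm{\X(M)}_2^2=(\tr M)^2+2\norm M_F^2 .
\]
Comparing covariances, $\X^*(\eps)$ has the law of $\sigma(gI+\sqrt2G)$ with independent $g\sim N(0,1)$ and $G\sim\mathrm{GOE}(m)$. Let $k=\lceil\sqrt m\rceil$. By the semicircle law, the $k$-th largest eigenvalue of $\X^*(\eps)$ is at least $(2-o_{\p}(1))\sigma\sqrt m$. Let $\Lambda$ be $1/k$ times the projection on the top $k$ eigenvectors. By \eqref{eq:proj},
\[
\norm{\X(\wh\Sigma)}_2=\norm{\Pi_{\C_\X}\eps}_2\ge\frac{\scp{\X^*(\eps)}\Lambda}{\sqrt{1+2/k}}\ge(2-o_{\p}(1))\sigma\sqrt m .
\]
This implies the lower bound on the second moment. \qed

\section{Proof of Proposition \ref{pr:minimax}}

By scaling, let $\sigma=1$. Put $t=R\sqrt n\ge\sqrt m$ and $N=\min\{t\sqrt m,m^2,n\}$. We need a lower bound $cN$ for the loss $\norm{\X(\wt\Sigma-\Sigma^*)}_2^2$ over $\norm{\X(\Sigma^*)}_2\le t$. We specify $k\le n$ vectors $x_i$ and set the others to zero.

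Fix $C_1\ge1$ such that for every $d$, at least $90\%$ of the $d\times d$ sign matrices have spectral norm at most $C_1\sqrt d$; see \cite[Section~4.4]{Ver}. Let $C_2=\max\{C_1,64\}$.

\textbf{Case 1: $N<C_2m$.} Let $k=\min\{m,n\}\ge N/C_2$ and $x_i=e_i$ for $i\le k$. Draw $\Sigma^*=\diag(\omega,0)$ with $\omega$ uniform on $\{0,1\}^k$. Then $\norm{\X(\Sigma^*)}_2\le t$. The Bayes risk is at least that of $k$ independent copies of a fixed two-point problem, hence at least $ck$.

\textbf{Case 2: $N\ge C_2m$.} Let $d=\lfloor N/(C_2m)\rfloor$, so that $1\le d\le m/C_2$. Put $q=\lfloor m/(2d)\rfloor$ and $k=qd^2$. Then $md/4\le k\le md\le n$, so $k\ge16$ and $k\ge N/(8C_2)$.

Call a tuple $S=(S_1,\ldots,S_q)$ of $d\times d$ sign matrices admissible if each has norm at most $C_1\sqrt d$. Let $\Sigma_S\succeq0$ be block diagonal, padded with zeros, with blocks
\[
\frac1{10}\begin{bmatrix}C_1\sqrt d\,I&S_l\\ S_l^\T&C_1\sqrt d\,I\end{bmatrix},\qquad l=1,\ldots,q .
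\]
In each block use the $d^2$ vectors $e_j+e_{d+j'}$, $1\le j,j'\le d$. The means of the observations are $(C_1\sqrt d+(S_l)_{jj'})/5$. Therefore
\[
\norm{\X(\Sigma_S)}_2\le C_1\sqrt{dk}\le C_1d\sqrt m\le N/\sqrt m\le t .
\]
There are at least $0.9^q2^k\ge1.8^k$ admissible tuples, and a Hamming ball of radius $k/10$ has at most $1.4^k$ points. So at least $(9/7)^k\ge e^{k/4}$ admissible tuples have pairwise Hamming distance above $k/10$. The squared distances between their mean vectors lie between $0.016k$ and $0.16k$. The Kullback--Leibler divergences are thus at most $0.08k$. By Fano's inequality, any test among these hypotheses has average error probability at least $1-(0.08k+\log2)/(k/4)\ge1/2$. The minimax risk is therefore at least $0.002k$. \qed

\section{Proof of Proposition \ref{pr:moments}}

Independent uniform unit vectors satisfy $\E(x_i^\T x_j)^4\le3/m^2$ for $i\ne j$. Hence there are $n=m^2$ unit vectors for which the numbers
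\[
w_i=\sum_j(x_i^\T x_j)^4=\norm{\X(x_ix_i^\T)}_2^2
\]
have average at most $4$. Let $\eps_i=\pm\sigma n^{1/p}$ with probability $1/(2n)$ each, and $\eps_i=0$ otherwise. The event $\eps=\sigma n^{1/p}e_i$ has probability at least $1/(2en)$. On this event, \eqref{eq:proj} with $u=\X(x_ix_i^\T)/\sqrt{w_i}$ gives $\norm{\X(\wh\Sigma)}_2^2\ge\sigma^2n^{2/p}/w_i$. Sum over $i$ and use $n^{-1}\sum_i1/w_i\ge1/4$. \qed

\section{Proofs of Propositions \ref{pr:rho} and \ref{pr:angle}}

If $X_i\succeq0$, then $\Lambda^{1/2}X_i\Lambda^{1/2}\succeq0$. Its Frobenius norm is at most its trace $\tr(X_i\Lambda)$, so $\rho(\X)=1$. For a general design, write $\Lambda=\sum_j\alpha_ju_ju_j^\T$ with orthonormal $u_j$. The left side of \eqref{eq:rho} equals
\[
\sum_{j,k}\alpha_j\alpha_k\sum_i(u_j^\T X_iu_k)^2\le nV_n^2(\tr\Lambda)^2\le\frac{V_n^2}{\tau_0^2}\norm{\X(\Lambda)}_2^2 .
\]
This proves Proposition~\ref{pr:rho}.

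The measurement matrices of $\Z$ are $Z_i=\sum_j(I-P)_{ij}U_\perp^\T X_jU_\perp$. Let $A\succeq0$ and $\Lambda=U_\perp AU_\perp^\T$. Applying the contraction $I-P$ to each matrix entry separately gives
\[
\sum_i\norm{A^{1/2}Z_iA^{1/2}}_F^2\le\sum_j\norm{\Lambda^{1/2}X_j\Lambda^{1/2}}_F^2\le\rho(\X)\norm{\X(\Lambda)}_2^2\le\frac{\rho(\X)}{s^2}\norm{\Z(A)}_2^2 .
\]
This proves Proposition~\ref{pr:angle}. \qed

\section{Proof of Theorem \ref{th:slow}}

\textbf{The barrier.} The case $\X=0$ is trivial. Restricting the $X_i$ to the orthogonal complement of their common kernel preserves $\C_\X$ and \eqref{eq:rho}, and does not increase $m$. To prove closedness and \eqref{eq:statdim}, we may therefore assume that the common kernel is $\{0\}$.

Suppose that $\Lambda\succeq0$ and $\X(\Lambda)=0$. Applying \eqref{eq:rho} to $I+t\Lambda$ gives
\[
2t\sum_i\norm{X_i\Lambda^{1/2}}_F^2\le\rho\norm{\X(I)}_2^2\qquad\text{for all }t>0 .
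\]
Hence $X_i\Lambda=0$ for all $i$, and $\Lambda=0$. The compact convex set $\X(\mathcal S_1^+)$ thus avoids the origin. It follows that $\C_\X$ is closed. By separation, it also follows that the open convex cone
\[
\Omega=\{v\in\R^n:\X^*(v)\succ0\}
\]
is non-empty. Since $\scp vu\ge0$ for $v\in\Omega$ and $u\in\C_\X$, \eqref{eq:proj} yields
\begin{equation}\label{eq:omega}
\omega(x):=\norm{\Pi_{\C_\X}(-x)}_2\le\norm{v-x}_2\qquad\text{for all }x\in\R^n,\ v\in\Omega .
\end{equation}
The function $\omega$ is convex and positively homogeneous.

On $\Omega$ define
\[
F(v)=\log\det\X^*(v),\qquad Y_i(v)=\X^*(v)^{-1/2}X_i\X^*(v)^{-1/2}.
\]
The function $F$ is smooth and concave, and it tends to $-\infty$ at $\partial\Omega$. We have $\partial_iF=\tr Y_i$ and $\partial_i^2F=-\norm{Y_i}_F^2$. Taking $\Lambda=\X^*(v)^{-1}$ in \eqref{eq:rho}, we obtain
\begin{equation}\label{eq:barrier}
\scp v{\nabla F(v)}=m,\qquad-\sum_i\partial_i^2F(v)=\sum_i\norm{Y_i(v)}_F^2\le\rho\norm{\nabla F(v)}_2^2 .
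\end{equation}
By scaling, the next two lemmas prove \eqref{eq:statdim}.

\begin{lemma}
If $g\sim N(0,I_n)$, then $\E\,\omega(g)^2\le4\rho m$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the standard Gaussian measure. Let $p$ be a locally Lipschitz function with $\int p^2d\gamma=1$, and put $d\nu=p^2d\gamma$. Talagrand's transport inequality \cite{Tal} and the logarithmic Sobolev inequality \cite{Gro} state, respectively, that
\begin{equation}\label{eq:T2}
W_2^2(\nu,\gamma)\le2\int p^2\log p^2\,d\gamma\le4\int\norm{\nabla p}_2^2\,d\gamma ,
\end{equation}
where $W_2$ is the quadratic Wasserstein distance.

Take $p$ proportional to $e^{\rho F}=(\det\X^*(v))^\rho$ on $\Omega$, and zero elsewhere. Since $\rho\ge1$, this function is locally Lipschitz, and $p$ and $\nabla p$ grow at most polynomially. On $\Omega$, \eqref{eq:barrier} gives
\[
\sum_i\partial_i^2p=\rho p\Big(\rho\norm{\nabla F}_2^2+\sum_i\partial_i^2F\Big)\ge0,\qquad\scp v{\nabla p}=\rho mp .
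\]
Let $\chi:\R^n\to[0,1]$ be smooth, compactly supported and equal to one near the origin. For $\eta,R>0$, the function $\psi(v)=(p(v)-\eta)_+\chi(v/R)$ is Lipschitz, has compact support in $\Omega$, and satisfies $0\le\psi\le p$. Integration by parts gives
\[
\int\scp{\nabla p}{\nabla\psi}\,d\gamma=\int\psi\Big(\scp v{\nabla p}-\sum_i\partial_i^2p\Big)d\gamma\le\rho m .
\]
Letting $R\to\infty$ and then $\eta\to0$, we get $\int\norm{\nabla p}_2^2d\gamma\le\rho m$. By \eqref{eq:T2}, there is a coupling of $g$ with $v\sim\nu$ such that $\E\norm{v-g}_2^2\le4\rho m$. As $v\in\Omega$ almost surely, \eqref{eq:omega} completes the proof.
\end{proof}

\begin{lemma}
Under (M) with $\sigma=1$, we have $\E\,\omega(-\eps)^2\le23^2\rho m$.
\end{lemma}

\begin{proof}
\emph{Step 1: comparison with a random walk.} Let $\eps'$ be an independent copy of $\eps$, and put $\xi=\eps'-\eps$. Its coordinates are independent and symmetric, with $\E\xi_i^2\le2$ and $\E\xi_i^4\le8$. Jensen's inequality gives $\E\omega(-\eps)^2\le\E\omega(\xi)^2$.

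Let $(I_k,\zeta_k)$, $k=1,\ldots,n$, be i.i.d., where $I_k$ is uniform on $\{1,\ldots,n\}$ and, given $I_k=i$, the variable $\zeta_k$ has the law of $\xi_i$. Put $S=\sum_k\zeta_ke_{I_k}$. We can realize the walk so that its first visit to coordinate $i$ uses $\xi_i$ and later visits use independent copies. Then $\E[S\mid\xi]=\theta\xi$, where $\theta=1-(1-1/n)^n\ge1-1/e$. By Jensen's inequality again,
\begin{equation}\label{eq:walk}
\E\omega(-\eps)^2\le(1-1/e)^{-2}\,\E\omega(S)^2 .
\end{equation}
From now on we use only the filtration generated by the pairs $(I_k,\zeta_k)$.

\emph{Step 2: a modified walk inside $\Omega$.} For $\eta>0$ and $u\in\R^n$, let $J_\eta(u)$ be the unique maximizer of $\eta F(v)-\frac12\norm{v-u}_2^2$ over $v\in\Omega$. As the proximal map of a closed convex function, $J_\eta$ is $1$-Lipschitz. The point $v=J_\eta(u)$ satisfies $v-u=\eta\nabla F(v)$. If $u\in\Omega$, concavity gives
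\begin{equation}\label{eq:gain}
F(v)-F(u)\ge\scp{\nabla F(v)}{v-u}=\eta\norm{\nabla F(v)}_2^2 .
\end{equation}
Put $\beta=4\rho$ and $v_0=J_\beta(0)$. (This starting point is a version of Lewis's determinant maximization \cite{Lew}.) For $k=1,\ldots,n$ define
\begin{gather*}
\zeta_k'=\zeta_k\mathbf 1\{|\zeta_k|\,\norm{Y_{I_k}(v_{k-1})}_F\le1/2\},\qquad\zeta_k''=\zeta_k-\zeta_k',\\
u_k=v_{k-1}+\zeta_k'e_{I_k},\qquad v_k=J_{\beta/n}(u_k).
\end{gather*}
The truncation ensures $u_k\in\Omega$. Given the past and $I_k$, both $\zeta_k'$ and $\zeta_k''$ are symmetric.

Write $\ell_k=\nabla F(v_k)$. From $v_0=\beta\ell_0$ and \eqref{eq:barrier}, we get $\norm{v_0}_2^2=\beta m$ and $\norm{\ell_0}_2^2=m/\beta$. By induction, $u_k$, $v_k$ and $\ell_k=(n/\beta)(v_k-u_k)$ are square integrable. Put
\[
Q=\frac1n\sum_{k=1}^n\E\norm{\ell_k}_2^2,\qquad Q'=\frac1n\sum_{k=0}^{n-1}\E\norm{\ell_k}_2^2\le Q+\frac m\beta .
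\]

\emph{Step 3: the drift is small.} Let $Y=Y_{I_k}(v_{k-1})$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
F(u_k)-F(v_{k-1})=\log\det(I+\zeta_k'Y)\ge\zeta_k'\tr Y-\zeta_k'^2\norm Y_F^2 .
\]
The right side is bounded. By symmetry and \eqref{eq:barrier}, its mean given the past is at least $-(2\rho/n)\norm{\ell_{k-1}}_2^2$. Adding \eqref{eq:gain} and summing over $k$, we obtain
\[
\E F(v_n)-F(v_0)\ge\beta Q-2\rho Q'\ge\frac{\beta Q}2-\frac m2 .
\]
On the other hand, $\E(v_n-v_0)=(\beta/n)\sum_{k=1}^n\E\ell_k$. Concavity of $F$ therefore gives
\[
\E F(v_n)-F(v_0)\le\scp{\ell_0}{\E(v_n-v_0)}\le\sqrt{\beta mQ}\le\frac{\beta Q}4+m .
\]
Hence $\beta Q\le6m$ and $\beta Q'\le7m$.

\emph{Step 4: the discarded jumps are small.} The vectors $\zeta_k''e_{I_k}$ are martingale differences, and $\zeta_k''^2\le4\zeta_k^4\norm{Y_{I_k}(v_{k-1})}_F^2$. By the fourth moment bound and \eqref{eq:barrier},
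\[
\E\Big\lVert\sum_k\zeta_k''e_{I_k}\Big\rVert_2^2=\sum_k\E\zeta_k''^2\le32\rho Q'\le56m .
\]
Finally,
\[
v_n-S=v_0+\frac\beta n\sum_{k=1}^n\ell_k-\sum_{k=1}^n\zeta_k''e_{I_k}.
\]
Since $v_n\in\Omega$, \eqref{eq:omega} and the triangle inequality give
\[
(\E\omega(S)^2)^{1/2}\le\sqrt{\beta m}+\beta\sqrt Q+\sqrt{56m}\le(2+\sqrt{24}+\sqrt{56})\sqrt{\rho m}\le14.4\sqrt{\rho m}.
\]
The claim follows from \eqref{eq:walk}, because $14.4/(1-1/e)<23$.
\end{proof}

\textbf{The risk bound.} Let $f=\X(\Sigma^*)$ and $\wh f=\X(\wh\Sigma)$. First-order optimality in \eqref{eq:ls} gives $\scp{y-\wh f}{f-\wh f}\le0$, that is,
\begin{equation}\label{eq:basic}
\norm{\wh f-f}_2^2\le\scp\eps{\wh f-f}.
\end{equation}
Put $W=\norm{\Pi_{\C_\X}\eps}_2$. Since $\wh f=\Pi_{\C_\X}(f+\eps)$, \eqref{eq:proj} gives $\norm{\wh f}_2\le\norm f_2+W$ and $\scp\eps{\wh f}\le W\norm{\wh f}_2$. Thus
\[
\norm{\wh f-f}_2^2\le W\norm f_2+W^2-\scp\eps f .
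\]
Taking expectations and using \eqref{eq:statdim} proves \eqref{eq:slow}. The variable $W$ is a $1$-Lipschitz function of $\eps$. Under (G), each of the inequalities $W\le\sigma(2\sqrt{\rho m}+t)$ and $-\scp\eps f\le\sigma t\norm f_2$ therefore fails with probability at most $e^{-t^2/2}$. This gives the last assertion. \qed

\section{Proof of Theorem \ref{th:fast}}\label{app:fast}

Let $\mathcal D\subset\cT^\perp$ be the closure of $\C_\Z$, and let $\mathcal K=\cT\oplus\mathcal D$. The $\TT^\perp$-component of an \textsf{spd} matrix is \textsf{spd}, so $\C_\X\subset\mathcal K$. Put
\[
h=\Pi_{\mathcal K}\eps=P\eps+\Pi_{\mathcal D}\eps .
\]
Then $h-\eps$ is orthogonal to $\cT$. Moreover $\scp{\eps-h}{\wh f}\le0$ by \eqref{eq:proj}. Inequality \eqref{eq:basic}, which holds for every design, gives $\norm{\wh f-f}_2^2\le\scp h{\wh f-f}+\scp{h-\eps}f$. Consequently,
\begin{equation}\label{eq:basic2}
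\norm{\wh f-f}_2^2\le\norm h_2^2+2\scp{h-\eps}{(I-P)f}.
\end{equation}

\textbf{Part (a).} We have $\E\norm{P\eps}_2^2\le\sigma^2mr$. Theorem~\ref{th:slow}, applied to $\Z$, gives $\E\norm{\Pi_{\mathcal D}\eps}_2^2\le n\lambda_\TT^2$. Hence
\begin{equation}\label{eq:K}
\E\norm{\Pi_{\mathcal K}\eps}_2^2\le\sigma^2m\big(r+c_0^2\rho(\TT)\big).
\end{equation}
The mean of the inner product in \eqref{eq:basic2} is
\[
\scp{\E\Pi_{\mathcal D}\eps}{(I-P)f}\le\sqrt n\,\lambda_\TT\norm{(I-P)f}_2 .
\]
Taking expectations in \eqref{eq:basic2} proves (a).

\textbf{Part (b).} Write $\wh\Delta=\Theta+\Lambda$ with $\Theta\in\TT$ and $\Lambda\in\TT^\perp$. As $\Sigma^*\in\TT$, we have $\Lambda\succeq0$. Thus $\tau\norm\Lambda_1\le|(I-P)\X(\wh\Delta)|_n$. Choose $\Theta'\in\TT$ with $\X(\Theta')=P\X(\Lambda)$. Then
\[
\phi^2\norm{\Theta'}_1^2\le|\X(\Theta')|_n^2=n^{-1}\scp{\X(\Theta')}{\X(\Lambda)}\le\mu\norm{\Theta'}_1\norm\Lambda_1 .
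\]
Also $\X(\Theta+\Theta')=P\X(\wh\Delta)$. It follows that
\[
\norm{\wh\Delta}_1\le\norm{\Theta+\Theta'}_1+\norm{\Theta'}_1+\norm\Lambda_1\le\frac{|P\X(\wh\Delta)|_n}\phi+\Big(1+\frac\mu{\phi^2}\Big)\frac{|(I-P)\X(\wh\Delta)|_n}\tau .
\]
The Cauchy--Schwarz inequality proves (b).

\textbf{Part (c).} Let $\lambda_1=\norm{\X^*((I-P)\eps)}_\infty/n$. By \eqref{eq:proj} and H\"older's inequality,
\[
|P\eps|_n\le\lambda_0/\phi,\qquad|\Pi_{\mathcal D}\eps|_n\le\lambda_1/\tau .
\]
Since $f\in\cT$, \eqref{eq:basic2} yields $|\X(\wh\Delta)|_n^2\le\lambda_0^2/\phi^2+\lambda_1^2/\tau^2$. By Anderson's inequality \cite{And}, shifting a centred Gaussian vector cannot increase the probability that it lies in a symmetric convex set. Under (G), the vectors $P\eps$ and $(I-P)\eps$ are independent. Conditioning on $P\eps$ therefore gives $\p(\lambda_1>\lambda)\le\p(\lambda_0>\lambda)$. A union bound and (b) finish the proof. \qed

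\section{Proof of Proposition \ref{pr:mu}}

Let $U=e_1$, and let $M'$ denote the lower right $(m-1)\times(m-1)$ block of $M$. Identify $\sym^m$ isometrically with $\R^{m(m+1)/2}$, put $n=m(m+1)/2+1$, and define
\[
\X(M)=\sqrt n\,\big(M+\mu_0(\tr M')e_1e_1^\T,\ \tr M'\big).
\]
For $\Theta\in\TT$ we have $\X(\Theta)=\sqrt n(\Theta,0)$, and $\Theta$ has rank at most two. The definitions then give $\phi^2=1/2$, $\tau^2=1+1/(m-1)$ and $\mu=\mu_0$.

Write $\eps=\sigma(G,g)$ with $G\sim\mathrm{GOE}(m)$ and $g\sim N(0,1)$, and put $\sigma_n=\sigma/\sqrt n$. The extreme eigenvalues of $G$ and $G'$ are $\pm(1+o_{\p}(1))\sqrt{2m}$. So for large $m$, with probability at least $0.95$,
\[
\norm G_\infty\le2\sqrt m,\qquad\lambda_{\max}(G')+g\ge\sqrt m,\qquad|G_{11}|\le3,\qquad|g|\le3 .
\]
On this event, $\lambda_0=\sigma_n\norm{G+(\mu_0G_{11}+g)\diag(0,I)}_\infty\le6\sigma_n\sqrt m$.

Let $\Sigma^*=te_1e_1^\T$. As $t\to\infty$, the sets $\psd^m-\Sigma^*$ increase, and their union is dense in $\{\Delta:\Delta'\succeq0\}$. Since $\X$ is injective, $\wh\Delta$ converges to the minimizer $D$ of $\norm{\eps-\X(\Delta)}_2^2$ over the latter set. With $\theta=\tr D'$, the optimality conditions give
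\[
D_{11}=\sigma_nG_{11}-\mu_0\theta,\qquad D'=\big(\sigma_nG'-(\theta-\sigma_ng)I\big)_+ ,
\]
where $(\cdot)_+$ is the positive part. Hence $\theta\ge\lambda_{\max}(D')\ge\sigma_n(\lambda_{\max}(G')+g)-\theta$. On the event above, this gives $\theta\ge\sigma_n\sqrt m/2$. For large $m$ we conclude that $\norm D_1\ge|D_{11}|\ge\mu_0\sigma_n\sqrt m/4$. It remains to take $t$ large. \qed

\section{Proof of Theorem \ref{th:random}}

We set aside $O(m)$ observations on average, and apply Proposition~\ref{pr:angle} to the others. This happens only in the analysis: the estimator uses all the data. The first lemma is a variant of the upper barrier argument of \cite{BSS,SV}.

\begin{lemma}\label{le:trim}
Let $w_1,\ldots,w_n\in\R^m$ be independent with $\E w_iw_i^\T\preceq I$. Let $N$ be the least number of indices whose removal leaves $\sum_iw_iw_i^\T\preceq3nI$. Then $\E N\le2m$.
\end{lemma}

\begin{proof}
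Put $B_0=nI$. Given $B_{k-1}\succ0$, let $H_k=B_{k-1}+2I$. If $w_k^\T H_k^{-1}w_k\le1/2$, keep $k$ and put $B_k=H_k-w_kw_k^\T\succ0$. Otherwise remove $k$ and put $B_k=H_k$. In both cases, by the Sherman--Morrison formula,
\[
\tr B_k^{-1}\le\tr H_k^{-1}+2w_k^\T H_k^{-2}w_k .
\]
Since $x^{-1}+2x^{-2}\le(x-2)^{-1}$ for $x>2$, we get $\E\tr B_k^{-1}\le\E\tr B_{k-1}^{-1}\le m/n$. By Markov's inequality, $k$ is removed with probability at most $2\E\tr H_k^{-1}\le2m/n$. At the end, $3nI-\sum_{k\text{ kept}}w_kw_k^\T=B_n\succ0$.
\end{proof}

Below, $C$ and $c$ depend only on $L,a,b$. Choose $U$ with $r$ columns such that $\Sigma^*\in\TT$.

\medskip
\textbf{Step 1: trimming.} Let
\[
w_i=\Big(\frac{1+\norm{U^\T z_i}_2^2/r}{1+L}\Big)^{1/2}z_i .
\]
The Cauchy--Schwarz inequality gives $\E w_iw_i^\T\preceq I$. Put $L'=3(1+L)$. Lemma~\ref{le:trim} provides an index set $\mathcal I$, determined by the design, such that $N=n-|\mathcal I|$ has mean at most $2m$ and
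\begin{equation}\label{eq:trim}
\sum_{i\in\mathcal I}z_iz_i^\T\preceq L'nI,\qquad\sum_{i\in\mathcal I}\norm{U^\T z_i}_2^2\,z_iz_i^\T\preceq L'rnI .
\end{equation}
Changing one $z_i$ changes the minimal number $N$ by at most one. By the bounded differences inequality, $N\le bn/8$ with probability at least $1-e^{-cn}$. Let $\X_{\mathcal I}$ be the design restricted to $\mathcal I$.

\medskip
\textbf{Step 2: a lower bound on $\X_{\mathcal I}$.} We combine the small-ball method \cite{KM} with Maurey's sampling argument \cite{Pis}. Let $k$ be the least integer with $2(1+L')\sqrt{2r/k}\le ab/24$, so that $k\le Cr$. Consider the sets
\[
\{x\in\R^m:|x^\T(AA^\T-BB^\T)x|\ge2a/3\},\qquad A\in\R^{m\times k},\ B\in\R^{m\times r}.
\]
Membership of a given $x$ is decided by two quadratic inequalities in $m(k+r)$ parameters. By \cite{GJ}, this class has VC dimension $d=O(m(k+r))$. The expected largest deviation between empirical frequencies and probabilities over such a class is $O(\sqrt{d/n})$ \cite[Section~8.3]{Ver}. For $n\ge Cmr$, bounded differences show that this deviation is at most $b/8$ with probability at least $1-e^{-cn}$. Let $\mathcal E$ be the intersection of this event with $\{N\le bn/8\}$.

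Let $\Delta=\Delta_+-\Delta_-$ be a symmetric matrix with at most $r$ negative eigenvalues, split into its positive and negative parts. Then
\begin{equation}\label{eq:nuc}
\norm\Delta_1=\tr\Delta+2\tr\Delta_-\le2\sqrt r\,(|\tr\Delta|+\norm\Delta_F).
\end{equation}
We claim that on $\mathcal E$, every such $\Delta$ satisfies
\begin{equation}\label{eq:lower}
\norm{\X_{\mathcal I}(\Delta)}_2^2\ge\frac{a^2bn}{18}\,(|\tr\Delta|+\norm\Delta_F)^2 .
\end{equation}
Fix the design and normalize $|\tr\Delta|+\norm\Delta_F=1$. Put $\wt\Delta=k^{-1}\sum_{j=1}^kg_jg_j^\T-\Delta_-$ with independent $g_j\sim N(0,\Delta_+)$. For each $x$,
\[
\E_g|x^\T(\wt\Delta-\Delta)x|\le\sqrt{2/k}\;x^\T\Delta_+x .
\]
By \eqref{eq:trim}, \eqref{eq:nuc} and the choice of $k$, some realization of $\wt\Delta$ satisfies
\[
\E_z|z^\T(\wt\Delta-\Delta)z|+\frac1n\sum_{i\in\mathcal I}|z_i^\T(\wt\Delta-\Delta)z_i|\le\frac{ab}{24},
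\]
where $z$ is a fresh copy of $z_1$. Markov's inequality and Condition~\ref{cond:z} give $\p_z(|z^\T\wt\Delta z|\ge2a/3)\ge7b/8$. On $\mathcal E$, at least $6bn/8$ indices therefore have $|z_i^\T\wt\Delta z_i|\ge2a/3$. At most $bn/8$ of them lie outside $\mathcal I$. At most $bn/8$ indices in $\mathcal I$ have $|z_i^\T(\wt\Delta-\Delta)z_i|>a/3$. This leaves at least $bn/2$ indices in $\mathcal I$ with $|z_i^\T\Delta z_i|\ge a/3$, which proves \eqref{eq:lower}.

\medskip
\textbf{Step 3: the angle.} Work on $\mathcal E$. Let $\Theta\in\TT$ and $\Lambda\in\TT^\perp\cap\psd^m$. The form $\Theta+\Lambda$ is non-negative on the range of $U_\perp$, so it has at most $r$ negative eigenvalues and \eqref{eq:lower} applies to it. We can write $\Theta=UB+B^\T U^\T$ with $B=U^\T\Theta(I-UU^\T/2)$. Here $\norm B_F\le\norm\Theta_F\le\norm{\Theta+\Lambda}_F$. By \eqref{eq:trim} and \eqref{eq:lower},
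\[
\norm{\X_{\mathcal I}(\Theta)}_2^2\le4\sum_{i\in\mathcal I}\norm{U^\T z_i}_2^2\norm{Bz_i}_2^2\le4L'rn\norm B_F^2\le Cr\norm{\X_{\mathcal I}(\Theta+\Lambda)}_2^2 .
\]
Hence $\norm{\X_{\mathcal I}(\Lambda)}_2\le C\sqrt r\,\norm{\X_{\mathcal I}(\Theta+\Lambda)}_2$ for all $\Theta\in\TT$. By Propositions~\ref{pr:rho} and~\ref{pr:angle}, the design $\X_{\mathcal I}$ has $\rho(\TT)\le Cr$.

\medskip
\textbf{Step 4: the risk.} Let $\mathcal K_{\mathcal I}$ be the cone $\mathcal K$ of Appendix~\ref{app:fast} for the design $\X_{\mathcal I}$. It contains $\X_{\mathcal I}(\wh\Delta)$. Split the inner product in \eqref{eq:basic} over $\mathcal I$ and its complement, and apply \eqref{eq:proj} and the Cauchy--Schwarz inequality. This gives
\[
\norm{\X(\wh\Delta)}_2^2\le\norm{\eps_{\mathcal I^c}}_2^2+\norm{\Pi_{\mathcal K_{\mathcal I}}\eps_{\mathcal I}}_2^2 .
\]
On $\mathcal E$, by \eqref{eq:K} and Step~3, the mean of the right side given the design is at most $\sigma^2(N+Cmr)$. Since $\E N\le2m$, the bound on the prediction error follows. The other two bounds follow from \eqref{eq:nuc} and \eqref{eq:lower} with $\Delta=\wh\Delta$.

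\medskip
\textbf{Step 5: i.i.d.\ entries.} Let $z=(x_1,\ldots,x_m)$ have i.i.d.\ standardized entries with $\kappa=\E x_1^4\in(1,\infty)$. Expanding the fourth power gives the moment bound with $L=\max\{3,\kappa\}$. Normalize $|\tr M|+\norm M_F=1$ and write
\[
q=z^\T Mz=\tr M+\sum_jM_{jj}(x_j^2-1)+\sum_{j\ne l}M_{jl}x_jx_l .
\]
The three terms are orthogonal in $L_2$, so $\E q^2\ge v^2:=\min\{1,\kappa-1\}/2$.

By truncation, split $x_j^2-1$ into two centred functions of $x_j$, one bounded and one of $L_2$-norm at most $v/4$. Let $q_2$ be the contribution of the latter functions to $q$, and put $q_1=q-q_2$. Then $\norm{q_2}_{L_2}\le v/4$.

Moreover $\norm{q_1}_{L_4}\le K$, where $K$ depends only on the law of $x_1$. For the bounded diagonal terms, this follows by expanding the fourth power. For the off-diagonal part $M_0$ of $M$, it follows by decoupling \cite[Section~6.1]{Ver} from
\[
\E(z^\T M_0z')^4\le L\,\E\norm{M_0z'}_2^4\le L^2\norm{M_0}_F^4,
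\]
where $z'$ is an independent copy of $z$. H\"older's inequality now gives
\[
v\le\norm q_{L_2}\le\frac v4+\frac v4+K\,\p(|q|\ge v/4)^{1/4}.
\]
Thus Condition~\ref{cond:z} holds with $a=v/4$ and $b=(v/(2K))^4$. \qed

\end{document}
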